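# A Short Convergence Proof for PD-Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Fully-Corrective Block-Coordinate Frank-Wolfe algorithm with which Yen et al. (2016) train classifiers over very large label sets. Their convergence theorem is proved through a Frank-Wolfe vertex, a step-size schedule and an induction borrowed from earlier work. We prove the same theorem, with the same constants, without any of the three. One iteration is analyzed by moving the negative entries of an optimal solution onto the selected label, and the iterations are then counted by a single integral. The proof invokes no outside result. It also shows that the initial error enters the iteration count only logarithmically, and it extends to approximate label search.

## 1. Introduction

In extreme classification, the number of labels is so large that a solver cannot afford to update all of them for each sample. PD-Sparse (Yen et al., 2016) keeps a small active set of labels per sample. At each iteration it draws a sample, activates the highest-scoring wrong label, and minimizes a quadratic model over the active set. The main theorem of that paper bounds the expected dual error by a constant divided by the number of passes over the data.

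The usual approach to such bounds compares the update with a Frank-Wolfe step of prescribed length. Lacoste-Julien et al. (2013) use the schedule $2N/(t+2N)$ for $N$ blocks and verify the rate by induction, and Yen et al. refer to them for that induction. For one block, the recent treatment of Richtárik & Tovmasyan (2026) ends in the same way, while Bansal & Gupta (2017) use a time-weighted potential. However, these arguments need a schedule and a matching bound or weight to be supplied in advance.

A second approach chooses the step that minimizes the quadratic bound and then sums reciprocals of the errors (Richtárik & Takáč, 2011; Braun et al., 2024). This needs no schedule. However, the step must be clipped at one, which creates separate regimes for large and small errors.

In this paper, we compare the update with a point built directly from an optimal solution. If $h$ is the expected error and $B$ the total curvature, we move the fraction $h/(B+h)$ of the way to that point. This fraction is always admissible, and it lowers $h$ by at least $h^2/(2N(B+h))$. Integrating the reciprocal of this decrease and applying $\log x\le x-1$ gives exactly the bound of Yen et al.

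These devices have precedents. Comparison with a segment leading to a minimizer appears in Richtárik & Takáč (2011, Lemma 3), and Richtárik & Tovmasyan (2026) point out that the Frank-Wolfe rate needs only this comparison. Damped fractions of the form $a/(a+b)$ are familiar from dual coordinate ascent (Shalev-Shwartz & Zhang, 2013). Counting steps by an integral is the idea behind the bound of Karp et al. (1988) and the variable drift theorem (see Lengler, 2017). Our contribution is to combine them into a shorter proof.

## 2. Problem Formulation

Let $X\in\mathbb R^{N\times D}$ have rows $x_1,\dots,x_N$. For each sample $i$, the labels $[K]$ are split into nonempty sets $\mathcal P_i$ (positive) and $\mathcal N_i$ (negative), and $e_i$ is the indicator vector of $\mathcal N_i$. Fix $C>0$ and $\lambda\ge0$. Norms are Euclidean for vectors and Frobenius for matrices.

Let $S(v)=\operatorname{sign}(v)\max(|v|-\lambda,0)$, applied entrywise to matrices. A dual variable $\alpha\in\mathbb R^{N\times K}$, with rows $\alpha^i$, determines the weights $W(\alpha)=S(X^T\alpha)$. The PD-Sparse dual problem is

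$$
\min_\alpha\ G(\alpha):=\frac12\|W(\alpha)\|^2+\sum_{i=1}^N\langle e_i,\alpha^i\rangle
\qquad\text{s.t. }\alpha^i\in\mathcal C_i\ \text{ for all }i,
\tag{1}
$$

where

$$
\mathcal C_i=\Big\{a\in\mathbb R^K:\ a\ge0\text{ on }\mathcal P_i,\ \ a\le0\text{ on }\mathcal N_i,\ \ \sum_{k\in\mathcal P_i}a_k=-\sum_{k\in\mathcal N_i}a_k\le C\Big\}.
$$

The domain is compact, so there is a minimizer $\alpha^*$, with value $G^*$. Put

$$
Q_i=\|x_i\|^2,\qquad Q=\sum_iQ_i,\qquad R=2C,\qquad B=QR^2.
$$

We need two facts about this problem.

**Diameter.** Any $a,b\in\mathcal C_i$ have squared norm at most $2C^2$, and the sign constraints give $\langle a,b\rangle\ge0$. Hence

$$
\|a-b\|^2\le R^2. \tag{2}
$$

**Linearization Error.** The derivative of $S^2/2$ is $S$, which is nondecreasing and 1-Lipschitz. So for real $u,v$,

$$
\tfrac12S(v+u)^2-\tfrac12S(v)^2-S(v)u=\int_0^u\big(S(v+r)-S(v)\big)\,dr\ \in\ [0,u^2/2].
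$$

Summing over the entries $v$ of $X^T\alpha$ and the corresponding entries $u$ of $X^Td$ gives

$$
0\ \le\ G(\alpha+d)-G(\alpha)-\langle g,d\rangle\ \le\ \tfrac12\|X^Td\|^2, \tag{3}
$$

where $g=\nabla G(\alpha)$ has rows $g^i=W(\alpha)^Tx_i+e_i$. (The term $-e_i$ in equation (17) of Yen et al. is a misprint; their subproblem (22) has the correct sign.) If only row $i$ of $d$ is nonzero, the right side of (3) equals $\frac{Q_i}{2}\|d^i\|^2$.

## 3. Algorithm

### 3.1. Fully-Corrective Block-Coordinate Frank-Wolfe (FC-BCFW)

We restate the method of Yen et al., in which the positive labels are always active. We write $\alpha^{(t)}$ for the iterate after $t$ steps. Ties may be broken arbitrarily.

> **Algorithm 1.** Start from $\alpha=0$ and repeat, with $g=\nabla G(\alpha)$:
>
> 1. Draw $i\in[N]$ uniformly, independently of the past.
> 2. Choose $k^*\in\arg\max_{k\in\mathcal N_i}g^i_k$.
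> 3. Let $\mathcal F$ be the set of $a\in\mathcal C_i$ supported on $\mathcal P_i\cup\operatorname{supp}(\alpha^i)\cup\{k^*\}$.
> 4. Replace $\alpha^i$ by a minimizer over $\mathcal F$ of
> $$q(a)=\langle g^i,a-\alpha^i\rangle+\frac{Q_i}{2}\|a-\alpha^i\|^2.$$

### 3.2. Approximate Greedy Search

Yen et al. also consider a randomized replacement for step 2. It inspects one of $\nu$ groups of labels, chosen uniformly, and estimates their scores by sampling features.

Call an iteration *accurate* if some $\beta\in\mathcal F$ satisfies

$$
\langle g^i,\beta\rangle\le\min_{a\in\mathcal C_i}\langle g^i,a\rangle+\epsilon_d. \tag{4}
$$

We assume that, given the past and $i$, each iteration is accurate with probability at least $1/\nu$. This is the error model used in their proof, in equations (33) and (34).

Here $\epsilon_d\ge0$ is an error in the linear objective. Yen et al. also use this symbol for the error in a single score. If all scores in the group are estimated within $\eta$ with probability $1-\delta$, the model holds with $\epsilon_d=2C\eta$ and with $\nu/(1-\delta)$ in place of $\nu$.

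### 3.3. Convergence

Let $h_t=\mathbb E[G(\alpha^{(t)})]-G^*$, so that $h_0$ is the initial error $\Delta G^0$ of Yen et al. Their statements leave the expectation implicit, and their appendix makes it explicit. Both proofs are in Appendix A.

**Theorem 1 (Convergence of FC-BCFW).** *For every $t\ge0$, Algorithm 1 satisfies*

$$
h_t\le\frac{2(QR^2+h_0)}{t/N+2}. \tag{5}
$$

*Moreover, for $0<\epsilon\le h_0$, we have $h_t\le\epsilon$ whenever $t\ge2N\big(QR^2/\epsilon+\log(h_0/\epsilon)\big)$.*

Inequality (5) is Theorem 1 of Yen et al. Logarithmic dependence on $h_0$ was obtained by Lacoste-Julien et al. (2013) for block Frank-Wolfe with line search, through a separate analysis of an initial phase. Here both claims come from one inequality.

**Theorem 2 (Convergence with Approximate Search).** *Under the model of Section 3.2, for every $t\ge0$,*

$$
h_t\le N\epsilon_d+\frac{2(QR^2+h_0)}{t/(N\nu)+2}. \tag{6}
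$$

*If $t\epsilon_d\le2QR^2\nu$, then*

$$
h_t\le\frac{4(QR^2+h_0)}{t/(N\nu)+2}. \tag{7}
$$

Inequality (7) is Theorem 2 of Yen et al. on its whole stated range. The proof in their appendix concludes with half of that range.

## 4. Comparison with Earlier Proofs

Like the earlier proofs, ours uses a quadratic upper bound, convexity and an average over blocks, and it passes through the standard inequality (9). The savings lie in how that inequality is reached and how the rate is drawn from it.

| Task | Yen et al., completed by Lacoste-Julien et al. | This paper |
|---|---|---|
| Bound the curvature | Generalized Hessian | Scalar inequality for $S$ |
| Find a comparison point | Solve the linear problem over $\mathcal C_i$ and check that its solution is active | Move the negative entries of $\alpha^{*i}$ to $k^*$ |
| Obtain the rate | Schedule, proposed bound and induction | One integral |
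| Obtain $\log h_0$ dependence | Separate two-phase analysis | The same integral |

The closest argument without a schedule is that of Richtárik & Takáč (2011, Lemma 3 and Theorems 1 and 4), which concerns updates of a full block. It optimizes a clipped step, merges the two resulting cases, and applies Jensen's inequality before summing reciprocals. Our fraction needs no clipping. It is also chosen after taking expectations, so Jensen's inequality is not needed.

## References

Bansal, N. and Gupta, A. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

Braun, G., Halbey, J., Pokutta, S., and Woodstock, Z. Flexible block-iterative analysis for the Frank-Wolfe algorithm. arXiv:2409.06931, 2024.

Karp, R. M., Upfal, E., and Wigderson, A. The complexity of parallel search. *Journal of Computer and System Sciences*, 36:225–253, 1988.

Lacoste-Julien, S., Jaggi, M., Schmidt, M., and Pletscher, P. Block-coordinate Frank-Wolfe optimization for structural SVMs. In *ICML*, 2013. arXiv:1207.4747.

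Lengler, J. Drift analysis. arXiv:1712.00964, 2017.

Richtárik, P. and Takáč, M. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. arXiv:1107.2848, 2011.

Richtárik, P. and Tovmasyan, Z. Frank-Wolfe is approximate broximal gradient descent. arXiv:2611.02942, 2026.

Shalev-Shwartz, S. and Zhang, T. Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research*, 14:567–599, 2013.

Yen, I. E. H., Huang, X., Zhong, K., Ravikumar, P., and Dhillon, I. S. PD-Sparse: A primal and dual sparse approach to extreme multiclass and multilabel classification. In *ICML*, PMLR 48:3069–3077, 2016.

## Appendix A: Convergence Proof

### A.1. Proof of Theorem 1

**One iteration.** Let $\alpha=\alpha^{(s)}$ and let $i$ be the sample drawn. Form $\beta$ from $\alpha^{*i}$ by placing the sum of its entries on $\mathcal N_i$ at $k^*$, and zero at the other labels of $\mathcal N_i$. Then $\beta\in\mathcal F$. The moved entries are nonpositive and $k^*$ maximizes $g^i_k$ on $\mathcal N_i$, so $\langle g^i,\beta\rangle\le\langle g^i,\alpha^{*i}\rangle$.

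The convex set $\mathcal F$ also contains $\alpha^i$. By (3) and (2), for every $\gamma\in[0,1]$,

$$
G(\alpha^{(s+1)})-G(\alpha)\ \le\ \min_{\mathcal F}q\ \le\ q\big(\alpha^i+\gamma(\beta-\alpha^i)\big)\ \le\ \gamma\langle g^i,\alpha^{*i}-\alpha^i\rangle+\frac{\gamma^2Q_iR^2}{2}. \tag{8}
$$

Average over $i$, use $\langle g,\alpha^*-\alpha\rangle\le G^*-G(\alpha)$ from (3), and take expectations:

$$
h_s-h_{s+1}\ \ge\ \frac{\gamma}{N}\Big(h_s-\frac{\gamma B}{2}\Big)\qquad\text{for all }\gamma\in[0,1]. \tag{9}
$$

**Counting iterations.** Taking $\gamma=0$ shows that $h_s$ is nonincreasing. We may assume $h_t>0$. For $s<t$, take $\gamma=h_s/(B+h_s)$. Then $\gamma B\le h_s$, so (9) gives $h_s-h_{s+1}\ge\gamma h_s/(2N)$. Dividing by $\gamma h_s$,

$$
\frac1{2N}\ \le\ (h_s-h_{s+1})\Big(\frac B{h_s^2}+\frac1{h_s}\Big)\ \le\ \int_{h_{s+1}}^{h_s}\Big(\frac B{u^2}+\frac1u\Big)\,du,
$$

because the integrand is decreasing. Summing over $s<t$ and using $\log x\le x-1$,

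$$
\frac t{2N}\ \le\ \frac B{h_t}+\log\frac{h_0}{h_t}\ \le\ \frac{B+h_0}{h_t}-1. \tag{10}
$$

The outer inequality rearranges to (5). The first inequality shows that $h_t>\epsilon$ forces $t<2N\big(B/\epsilon+\log(h_0/\epsilon)\big)$. ∎

### A.2. Proof of Theorem 2

Fix $\gamma\in[0,1]$, and let $Z$ be the right side of (8) plus $\gamma\epsilon_d$. This quantity is determined by the past and $i$.

No iteration increases $G$, since $\alpha^i\in\mathcal F$ and $q(\alpha^i)=0$. In an accurate iteration, the chain (8) with $\beta$ from (4) also bounds the change in $G$ by $Z$. Given the past and $i$, the expected change is therefore at most $\min(Z,0)/\nu\le Z/\nu$. Averaging as before,

$$
h_s-h_{s+1}\ \ge\ \frac{\gamma}{N\nu}\Big(h_s-N\epsilon_d-\frac{\gamma B}2\Big).
$$

This is (9) for the sequence $h_s-N\epsilon_d$, with $N\nu$ in place of $N$. Put $\tau=t/(N\nu)$ and $b=2(B+h_0)/(\tau+2)$. If $h_t-N\epsilon_d>0$, the counting argument of A.1 bounds it by $b$. Otherwise that bound is trivial. This proves (6).

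Since also $h_t\le h_0$, we have $h_t\le b+m$ with $m=\min(N\epsilon_d,h_0)$. If $t\epsilon_d\le2B\nu$, then $\tau m\le2B$ and $2m\le2h_0$. Adding these gives $m\le b$, so $h_t\le2b$, which is (7). ∎
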